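# Masking of robust projection indices

Claude

*Autonomous unpublished manuscript*

**Summary.** Nason (2001) proposed projection indices that measure departure from Student's $t$, and found that an outlier does not easily make them prefer an empty view. We ask the opposite question: how many outliers are needed to make a clustered view no more interesting than normal noise? All views are sphered by their covariance matrix. For the $t$-index on $\nu>2$ degrees of freedom we prove a sharp, dimension-free inequality for mixtures and find the form of the least favourable contamination. When $\nu=3$, a fraction of outliers asymptotic to $2/p$ suffices to hide any $p$-dimensional view. For two equal normal clusters at a small separation $2\mu$, viewed in one dimension, the fraction needed is asymptotic to $\mu^4/6$ for every index uniquely minimized by the normal. It is asymptotic to $(2/\pi)(\mu^4/6)^3$ for the $t$-index with $\nu=3$, and is zero for the $L^2$ divergences from $t$. This reverses Nason's ranking at small separations. For $2<\nu<4$ we also show that distribution-free lower confidence bounds for the $t$-index converge no faster than $n^{-(1-2/\nu)}$, even at finite normal mixtures, and we attain the best constant there.

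**Keywords:** Breakdown; Exploratory projection pursuit; Least favourable distribution; Masking; Rényi entropy; Student's $t$-index

## 1 Introduction

Exploratory projection pursuit looks for clusters by maximizing an index over low-dimensional views of sphered data (Jones and Sibson, 1987). Nason (2001) assessed indices by placing two clusters on a horizontal axis and moving an outlier along the vertical axis. His *switch point* is the distance at which the vertical view starts to win. To postpone the switch he designed indices whose least interesting distribution is Student's $t$, and he showed that such an index can actually be repelled by an outlier.

What happens if the outliers lie on the *horizontal* axis? An index that avoids outliers may then avoid the clusters too. We call this *masking*. It is harder to diagnose than the failure that Nason studied. An analyst who is shown an outlier can delete it and search again, whereas an analyst who is shown normal noise may simply stop.

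The effect is large. Take two normal clusters three standard deviations apart. Nason's contamination level of $1/201$ suffices to hide them from his $t$-index on three degrees of freedom. More than 31% contamination is needed to hide them from the entropy index or Hall's index (Section 4.2).

The $t$-index is a monotone function of a Rényi entropy of order less than one. Its minimization by Student's $t$ is Theorem 1 of Nason (2001); see also Costa, Hero and Vignat (2003) and Johnson and Vignat (2007). We study the same extremal problem within a gross-error neighbourhood of an arbitrary density. The closest work that we know is Bunte and Lapidoth (2016), who bound the Rényi entropy of mixtures and use components of small weight to raise entropy rates. Their bounds do not account for sphering, which is what produces our exponent $1-2/\nu$.

Gross-error neighbourhoods and their least favourable members come from Huber (1964). Our measure of masking is an analogue of the power breakdown of a test (He, Simpson and Portnoy, 1990). In a related vein, Hennig (2004) found that $t$ components do little for the breakdown of mixture estimators.

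Throughout, $\phi$ is the standard normal density of the appropriate dimension, $\Phi$ is the univariate normal distribution function, and $a\sim b$ means $a/b\to1$. Proofs are in Appendix A.

## 2 An experiment to assess masking

Let $\mathcal D$ be the set of densities on $\mathbb R^p$ with finite second moments. If $X$ has density $f\in\mathcal D$ and covariance $\Sigma_f$, write $f^\circ$ for the density of the sphered vector $\Sigma_f^{-1/2}(X-\mathbb EX)$. Put
$$\mathcal N_\epsilon(f)=\{(1-\epsilon)f+\epsilon h:h\in\mathcal D\}.$$
These sets increase with $\epsilon$. Large values of an index are the interesting ones.

**Definition 1 (Masking point)** *The masking point of an index $I$ at $f\in\mathcal D$ is*
$$\epsilon^\dagger(I,f)=\inf\{\epsilon\in(0,1]: I(g^\circ)\le I(\phi)\text{ for some }g\in\mathcal N_\epsilon(f)\}.$$

As in Nason's experiment, sphering takes place after contamination. Our main example is his pair of clusters,
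$$f_\mu(x)=\tfrac12\phi(x-\mu e_1)+\tfrac12\phi(x+\mu e_1),$$
where $e_1$ is the first coordinate vector. For $p=1$ the definition compares a contaminated horizontal view with a clean vertical one.

## 3 How uninteresting can a contaminated view be?

### 3.1 A normalization of the $t$-index

Fix a real number $\nu>2$. The sphered Student density is
$$t(x)=D\Big(1+\frac{|x|^2}{\nu-2}\Big)^{-(\nu+p)/2},\qquad D=\frac{\Gamma\{(\nu+p)/2\}}{\Gamma(\nu/2)\{(\nu-2)\pi\}^{p/2}},$$
and $T$ denotes a random vector with this density. We use three exponents,
$$\alpha=1-\frac2{\nu+p},\qquad b=\frac p{\nu+p},\qquad \gamma=1-\frac2\nu ,$$
which satisfy
$$\alpha=b+\gamma(1-b),\qquad p(1-\alpha)=2b.\tag{1}$$

Nason's $t$-index is $I^{\rm TI}_\nu(f)=-\int f^\alpha$. Put $K=\int t^\alpha=D^{\alpha-1}(\nu+p-2)/(\nu-2)$. Since $t^{\alpha-1}$ is a quadratic, Hölder's inequality gives, for sphered $f$,
$$\int f^\alpha\le\Big(\int ft^{\alpha-1}\Big)^\alpha K^{1-\alpha}=K,$$
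with equality only for $f=t$. This is Nason's theorem.

**Definition 2 (Dullness)** *The dullness of $f\in\mathcal D$ is*
$$\Lambda(f)=\{I^{\rm TI}_\nu(f^\circ)/I^{\rm TI}_\nu(t)\}^{(\nu+p)/\nu}.$$
*We write $\Lambda_0=\Lambda(\phi)$ and $\Lambda_\epsilon(f)=\sup\{\Lambda(g):g\in\mathcal N_\epsilon(f)\}$.*

Dullness is affine invariant, lies in $(0,1]$, and decreases as the index increases. With $v(f)=(\det\Sigma_f)^{1/p}$, a change of variables gives
$$\int f^\alpha=K\,v(f)^b\Lambda(f)^{1-b}.\tag{2}$$

### 3.2 The effect of contamination

On this scale the dimension disappears from the bounds.

**Theorem 1** *Let $p\ge1$, $\nu>2$, $f\in\mathcal D$ and $0<\epsilon<1$.*

*(a) Every finite mixture of densities $f_i\in\mathcal D$, with weights $w_i$, satisfies*
$$\Lambda\Big(\sum w_if_i\Big)\le\sum w_i^{\gamma}\Lambda(f_i).$$

*(b) We have*
$$\{(1-\epsilon)\Lambda(f)^{1/\gamma}+\epsilon\}^\gamma\le\Lambda_\epsilon(f)\le(1-\epsilon)^\gamma\Lambda(f)+\epsilon^\gamma .$$

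*(c) If $\int|x|^\nu f<\infty$ then, as $\epsilon\to0$,*
$$\Lambda_\epsilon(f)-\Lambda(f)\sim\epsilon^{1-2/\nu}.$$

*(d) For each $g\in\mathcal N_\epsilon(f)$ there is a member of $\mathcal N_\epsilon(f)$ of the form*
$$g_*=\max\{(1-\epsilon)f,\;c\,t_*\},$$
*with $c>0$ and $t_*$ an affine image of $t$, such that $\Lambda(g_*)\ge\Lambda(g)$. The inequality is strict unless $g=g_*$ almost everywhere.*

By (c), neither the exponent nor the coefficient of $\epsilon^\gamma$ can be improved, for any $p$ or $\nu$. Since $\gamma<1$, the worst effect of a small contamination is of larger order than its mass. For sphered $f$ the asymptotic effect in (c) is achieved by outliers distributed as $\epsilon^{-1/\nu}T/\sqrt{\Lambda(f)}$, which carry a vanishing share of the variance. Part (d) says that a least favourable contamination must lay a $t$-shaped floor under the density.

### 3.3 The masking point of the $t$-index

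If $\Lambda(f)\ge\Lambda_0$ the masking point is zero, so only the other case needs attention.

**Theorem 2** *If $f\in\mathcal D$ and $\Lambda(f)<\Lambda_0$ then*
$$\{\Lambda_0-\Lambda(f)\}^{1/\gamma}\le\epsilon^\dagger(I^{\rm TI}_\nu,f)\le\frac{\Lambda_0^{1/\gamma}-\Lambda(f)^{1/\gamma}}{1-\Lambda(f)^{1/\gamma}}.\tag{3}$$
*The supremum of the masking point over $\mathcal D$ is exactly $\bar\epsilon_{\nu,p}=\Lambda_0^{1/\gamma}$. With $q=\nu+p$,*
$$\bar\epsilon_{\nu,p}^{\,\nu-2}=\frac{2^p(\nu-2)^\nu\,\Gamma(q/2)^2}{(q-2)^q\,\Gamma(\nu/2)^2}\Big(\frac q{q-2}\Big)^{pq/2}\sim\frac{\pi2^{2-\nu}e^{3-\nu}(\nu-2)^\nu}{\Gamma(\nu/2)^2\,p},\tag{4}$$
*where the last relation holds as $p\to\infty$ with $\nu$ fixed.*

For $\nu=3$ the ceiling $\bar\epsilon_{3,p}$ is $2/\pi$ when $p=1$, about $0.476$ when $p=2$ and about $0.382$ when $p=3$. For large $p$ it is asymptotic to $2/p$. No degree of separation between clusters protects a view beyond this level.

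## 4 Projection index comparison

### 4.1 List of projection indices

Call $I$ *normal-based* if $I(f)>I(\phi)$ for every sphered $f\ne\phi$, the value $+\infty$ being allowed. Examples are the entropy index and the untruncated indices of Friedman (1987), Hall (1989) and Cook, Buja and Cabrera (1993). We compare these with the $t$-index and with
$$I^{\rm TL2}_{\nu,\kappa}(f)=\int(f-t)^2\,t^\kappa,\qquad\kappa\ge0 .$$
Nason used $\kappa=0,\frac12,1$. At small separations his switch points put the $L^2$ indices first, the $t$-index second and the normal-based indices last.

### 4.2 Masking point comparison

**Theorem 3** *Fix $p\ge1$, $\nu>2$ and $\kappa\ge0$.*

*(a) All normal-based indices have the same masking point at each $f\in\mathcal D$, and no index has a larger one. At $f_\mu$ it is asymptotic to $\mu^4/6$ as $\mu\to0$.*

*(b) The masking point of the $t$-index at $f_\mu$ is positive for all $\mu>0$. As $\mu\to0$,*
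$$\epsilon^\dagger(I^{\rm TI}_\nu,f_\mu)\sim\bar\epsilon_{\nu,p}\Big\{\frac{\mu^4}{\nu(\nu+p-2)}\Big\}^{\nu/(\nu-2)}.$$

*(c) For all sufficiently small $\mu>0$, the index $I^{\rm TL2}_{\nu,\kappa}$ strictly prefers $f_\mu^\circ$ to $\phi$, but its masking point at $f_\mu$ is zero. This remains true if only contaminants of the form $\phi(x-\eta e_1)$ are allowed.*

The contaminant in (c) is Nason's own outlier, moved to the other axis. Table 1 puts the two experiments side by side.

*Table 1: The two assessments for $\nu=3$, $p=1$ and small $\mu$.*

| Index | Rank by switch point (Nason, 2001) | Masking point |
|---|---|---|
| $I^{\rm TL2}_{3,\kappa}$, $\kappa=0,\frac12,1$ | first | $0$ |
| $I^{\rm TI}_3$ | second | $\sim(2/\pi)(\mu^4/6)^3$ |
| normal-based | third | $\sim\mu^4/6$ |

The weakness of the $t$-index is not confined to barely separated clusters. For $p=1$ and the bimodal density $f_{3/2}$, Appendix A.4 shows that
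$$\epsilon^\dagger(I^{\rm TI}_3,f_{3/2})\le\frac1{201},\qquad \epsilon^\dagger(I,f_{3/2})\ge1-e^{-3/8}>0.31\tag{5}$$
for every normal-based $I$.

### 4.3 Optimizing over all directions

Definition 1 compares only two views, and one might hope that an oblique view would rescue the clusters. For small separations it need not.

**Theorem 4** *Fix $p=1$, $\nu>2$, $P\ge2$, $\theta>1$ and $c_0\in(0,1]$. Put $\epsilon=\theta\,\epsilon^\dagger(I^{\rm TI}_\nu,f_\mu)$. Let $X=Z+Se_1$, where $Z$ is standard normal in $\mathbb R^P$ and, independently, $S$ equals $\pm\mu$ with probability $(1-\epsilon)/2$ each and is otherwise distributed as $\epsilon^{-1/\nu}T/\sqrt{\Lambda_0}$. For all sufficiently small $\mu$, every projection $a^TX$ with $|a|=1$ and $|a_1|\ge c_0$ has, after sphering, a strictly smaller $t$-index than the pure noise projections with $a_1=0$.*

Thus, just above the masking point, even a perfect optimizer returns a direction asymptotically orthogonal to the clusters.

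### 4.4 Outliers that are never observed

Outliers can be removed if they are seen. A contamination of mass about $1/n$ may, however, be absent from a sample of size $n$, and a distribution-free procedure must allow for it. This is the argument of Bahadur and Savage (1956). Donoho (1988) showed that one-sided confidence bounds for functionals of a density can survive it. Consistent estimators of $\int f^\alpha$ are available (Leonenko, Pronzato and Savani, 2008). Our concern is the accuracy with which a fixed view can be *certified* as interesting.

**Definition 3 (Honest bound)** *Fix $\delta\in(0,1)$. A statistic $U_n$, based on $n$ independent observations, is honest if $\mathbb P_g\{U_n<\Lambda(g)\}\le\delta$ for every $g\in\mathcal D$.*

An honest bound is equivalent to a lower confidence bound for the $t$-index. Call a density $f$ *regular* if it is positive, has bounded derivatives of each order, satisfies $|\nabla\log f(x)|\le C(1+|x|)$ for some $C$, and has $\int e^{c|x|}f<\infty$ for some $c>0$. Finite mixtures of nonsingular normal densities are regular.

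**Theorem 5** *Fix $p\ge1$.*

*(a) Let $\nu>2$ and $\int|x|^\nu f<\infty$. For any honest bounds $U_n$ and any $z>0$,*
$$\limsup_{n\to\infty}\mathbb P_f\{U_n\le\Lambda(f)+(z/n)^\gamma\}\le\delta e^z .$$

*(b) If $2<\nu<4$, there is a single sequence of honest bounds such that, under every regular $f$,*
$$n^\gamma\{U_n-\Lambda(f)\}\to\{\log(1/\delta)\}^\gamma\quad\text{in probability.}$$

By (a), no smaller constant can be the limit in (b). For Nason's choice $\nu=3$ the best rate is therefore $n^{-1/3}$, even when the data are exactly normal.

There is also a finite-sample consequence. Consider any 5% test, valid over $\mathcal D$, of the hypothesis that $I_3^{\rm TI}$ finds a one-dimensional view no more interesting than noise. By (5) and inequality (10) below, its power on 201 clean observations from $f_{3/2}$ is at most $0.05(201/200)^{201}<0.14$.

## 5 Conclusions and further work

Declaring heavy tails uninteresting delays the selection of outlying views, but it also lets outliers cancel the evidence for clusters. For the $t$-index, at densities with a finite $\nu$th moment, the worst cancellation is asymptotic to $\epsilon^{1-2/\nu}$ on the dullness scale. For the $L^2$ indices an arbitrarily small mass hides sufficiently close clusters. Normal-based indices remain vulnerable in the way that Nason described, so switch points and masking points are best reported together.

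Our results concern covariance sphering and untruncated indices. It would be useful to know how far robust sphering, or truncation of an orthogonal expansion, changes the exponents. We have also not determined the largest separation at which the $L^2$ indices have masking point zero.

## A Proofs

### A.1 Proof of Theorem 1

*Part (a).* Let $g=\sum w_if_i$. Subadditivity of $s\mapsto s^\alpha$, equations (1) and (2), and Hölder's inequality give
$$\int g^\alpha\le K\sum\{w_iv(f_i)\}^b\{w_i^\gamma\Lambda(f_i)\}^{1-b}\le K\Big\{\sum w_iv(f_i)\Big\}^b\Big\{\sum w_i^\gamma\Lambda(f_i)\Big\}^{1-b}.$$
The matrix $\Sigma_g-\sum w_i\Sigma_{f_i}$ is positive semidefinite. Minkowski's determinant inequality therefore gives $v(g)\ge\sum w_iv(f_i)$. Now apply (2) to $g$.

*Part (b).* The upper bound follows from (a) and $\Lambda\le1$. For the lower bound take $f$ sphered, and put $\xi=\Lambda(f)^{1/\gamma}$ and $m=(1-\epsilon)\xi+\epsilon$. Let $h$ be the density of $T/\sqrt\xi$ and let $g=(1-\epsilon)f+\epsilon h$. Then
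$$\int f^\alpha=K\xi^{\alpha-b},\qquad\int h^\alpha=K\xi^{-b},\qquad v(g)=m/\xi .$$
The functional $(\int u^\alpha)^{1/\alpha}$ is superadditive on nonnegative functions (the reverse Minkowski inequality). Hence $\int g^\alpha\ge K\xi^{-b}m^\alpha$, and (2) gives $\Lambda(g)\ge m^\gamma$.

*Part (d).* Apply an affine map to both $f$ and $g$ so that $g$ is sphered. Put $N=\int g^\alpha$ and, for $a>0$,
$$u(x)=\Big(a+\frac{bN}{p\alpha}|x|^2\Big)^{-(\nu+p)/2},\qquad g_*=\max\{(1-\epsilon)f,u\}.$$
The integral of $g_*$ is continuous in $a$. It tends to infinity as $a\to0$ and to $1-\epsilon$ as $a\to\infty$. Choose $a$ to make it 1. Then $g_*$ belongs to $\mathcal N_\epsilon(f)$ and has the required form.

Wherever $g_*>u$ we have $g\ge(1-\epsilon)f=g_*$. Together with concavity, this gives the pointwise bound
$$g^\alpha-g_*^\alpha\le\alpha g_*^{\alpha-1}(g-g_*)\le\alpha u^{\alpha-1}(g-g_*).$$
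The first inequality is strict where $g\ne g_*$. Integrate, and put $s=p^{-1}\int|x|^2g_*$, which is at least $v(g_*)$. We obtain
$$\int g_*^\alpha\ge N(1-b+bs)\ge Ns^b\ge Nv(g_*)^b,$$
and (2) finishes the proof.

For part (c) we use a lemma that is needed again later. Put $G(z)=(z^b-bz)/(1-b)$, so that $G(1)=1$ and $G(z)\ge z$ on $[0,1]$.

**Lemma 1** *Let $\epsilon_k\to0$, and assume the following.*

- *The densities $f_k$ have mean zero, covariances tending to the identity, and $\Lambda(f_k)\to\lambda>0$. Also $\sup_k\int_{|x|>r}|x|^\nu f_k\to0$ as $r\to\infty$.*
- *For some $y>0$, the vectors $W_k$ have mean zero, covariances tending to $y$ times the identity, and densities $\omega_k$ converging pointwise to the density of $\sqrt y\,T$.*

*Let $h_k$ be the density of $\epsilon_k^{-1/\nu}W_k$ and let $g_k=(1-\epsilon_k)f_k+\epsilon_kh_k$. Then*
$$\liminf_{k\to\infty}\epsilon_k^{-\gamma}\{\Lambda(g_k)-\Lambda(f_k)\}\ge G(\lambda y).$$

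**Proof:** We suppress $k$. Since $2\alpha/(1-\alpha)=\nu+p-2$, Hölder's inequality gives
$$\int_{|x|>r}f^\alpha\le\Big(\int_{|x|>r}|x|^2f\Big)^\alpha\Big(\int_{|x|>r}|x|^{2-\nu-p}\Big)^{1-\alpha}\le Cr^{2-\nu}\Big(\int_{|x|>r}|x|^\nu f\Big)^\alpha.\tag{6}$$
Take $r=a\epsilon^{-1/\nu}$ with $a>0$ fixed, so that (6) is $o(\epsilon^\gamma)$. Use $g\ge(1-\epsilon)f$ on $|x|\le r$ and $g\ge\epsilon h$ elsewhere. Since $\alpha-2b/\nu=\gamma$ and $\epsilon=o(\epsilon^\gamma)$,
$$\int g^\alpha\ge\int f^\alpha+\epsilon^\gamma\int_{|x|>a}\omega^\alpha-o(\epsilon^\gamma).$$
Apply Fatou's lemma and then let $a\to0$. This gives
$$\int g^\alpha\ge\int f^\alpha+Ky^b\epsilon^\gamma-o(\epsilon^\gamma).$$
Also $\int f^\alpha\to K\lambda^{1-b}$. Since $\Sigma_g=(1-\epsilon)\Sigma_f+\epsilon^\gamma\operatorname{cov}(W)$, we have $v(g)=v(f)\{1+y\epsilon^\gamma+o(\epsilon^\gamma)\}$. By (2),
$$\frac{\Lambda(g)}{\Lambda(f)}\ge1+\frac{y^b\lambda^{b-1}-by}{1-b}\,\epsilon^\gamma-o(\epsilon^\gamma),$$
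which is the claim. □

*Part (c).* The upper bound follows from (b). For the lower bound apply Lemma 1 with $f_k=f^\circ$ and $W_k=T/\sqrt{\Lambda(f)}$. □

### A.2 Proof of Theorem 2

A density $g$ masks $f$ precisely when $\Lambda(g)\ge\Lambda_0$. The bound $\Lambda_\epsilon(f)\le\Lambda(f)+\epsilon^\gamma$ gives the left side of (3). The explicit contaminant in the proof of Theorem 1(b) gives the right side, which is at most $\Lambda_0^{1/\gamma}$.

As $\mu\to\infty$ we have $v(f_\mu)\to\infty$, while $\int f_\mu^\alpha\le2^{1-\alpha}\int\phi^\alpha$. Hence $\Lambda(f_\mu)\to0$, and the left side of (3) tends to $\Lambda_0^{1/\gamma}$. This identifies the supremum.

Finally, $\bar\epsilon_{\nu,p}^{\,\nu-2}=(K^{-1}\int\phi^\alpha)^q$ and $\int\phi^\alpha=(2\pi)^b\alpha^{-p/2}$, which give the equality in (4). The asymptotic form follows from
$$\Gamma(q/2)^2\sim2\pi(q/2-1)^{q-1}e^{2-q},\qquad\{q/(q-2)\}^{pq/2}\sim e^{p+1}.\qquad\square$$

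### A.3 Proofs of Theorems 3 and 4

**Proof of Theorem 3(a).** A normal-based index is masked exactly when the contaminated density is normal, and in that case every index is masked. The neighbourhood $\mathcal N_\epsilon(f)$ contains a normal density $\psi$ if and only if $(1-\epsilon)f\le\psi$. For $f_\mu$, integrating out or appending the other coordinates reduces the problem to $p=1$, where $f_\mu(x)=\phi(x)e^{-\mu^2/2}\cosh\mu x$.

For $x>0$, one of $\pm x$ is at least $x$ from the mean of $\psi$. Maximizing over the variance gives $\min\{\psi(x),\psi(-x)\}\le\phi(1)/x$. Masking therefore requires
$$(1-\epsilon)^{-1}\ge xf_\mu(x)/\phi(1)\quad\text{for all }x>0.\tag{7}$$
At $x^2=1+\mu^2$ the logarithm of the right side is
$$\tfrac12\log(1+\mu^2)-\mu^2+\log\cosh\mu x=\mu^4/6+O(\mu^6).$$

Conversely, let $\psi$ have mean zero and variance $(1-\mu^2+\mu^4/3)^{-1}$. With $z=\mu x$,
$$\log\{f_\mu(x)/\psi(x)\}=\mu^4/12+O(\mu^6)+\{\log\cosh z-z^2/2+\mu^2z^2/6\},$$
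where the $O$ term does not depend on $x$. For some $c>0$ we have $\log\cosh z-z^2/2\le-c\min(z^2,z^4)$. So for small $\mu$ the expression in braces is positive only when $z=O(\mu)$. There it equals $-z^4/12+\mu^2z^2/6+O(\mu^6)$, which is at most $\mu^4/12+O(\mu^6)$. Hence $\sup_x\log(f_\mu/\psi)\le\mu^4/6+O(\mu^6)$, as required.

**Proof of Theorem 3(b).** Let $X$ have density $f_\mu^\circ$. Since $\cosh z<e^{z^2/2}$ for $z\ne0$, we have $\mathbb Ee^{s^TX}<e^{|s|^2/2}$ when $s_1\ne0$. Averaging over $s\sim N\{0,(1-\alpha)I_p\}$ gives $\int f_\mu^\circ\phi^{\alpha-1}<\int\phi^\alpha$. By Hölder's inequality,
$$\int(f_\mu^\circ)^\alpha\le\Big(\int f_\mu^\circ\phi^{\alpha-1}\Big)^\alpha\Big(\int\phi^\alpha\Big)^{1-\alpha}<\int\phi^\alpha .$$
Thus $\Delta_\mu=\Lambda_0-\Lambda(f_\mu)>0$, and (3) gives $\epsilon^\dagger\ge\Delta_\mu^{1/\gamma}>0$.

With $Z_1$ standard normal, (2) gives
$$\Big\{\frac{\Lambda(f_\mu)}{\Lambda_0}\Big\}^{1-b}=\frac{e^{-\alpha\mu^2/2}\,\mathbb E\cosh^\alpha(\mu Z_1/\sqrt\alpha)}{(1+\mu^2)^{(1-\alpha)/2}}=1-\frac{(1-\alpha)^2}{4\alpha}\mu^4+O(\mu^6).$$
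Here we used $\cosh^\alpha z=1+\alpha z^2/2+(3\alpha^2-2\alpha)z^4/24+O(z^6e^{|z|})$. Therefore
$$\Delta_\mu\sim\frac{\Lambda_0\,\mu^4}{\nu(\nu+p-2)}.\tag{8}$$
Fix $\theta>1$ and apply Lemma 1 along any sequence $\mu\to0$, with $\epsilon=\theta\Delta_\mu^{1/\gamma}$ and $W=T/\sqrt{\Lambda_0}$. The dullness rises by at least $\{\theta^\gamma-o(1)\}\Delta_\mu$, which eventually exceeds $\Delta_\mu$. Hence $\epsilon^\dagger\sim\Delta_\mu^{1/\gamma}$, and (8) gives the result.

**Proof of Theorem 3(c).** Let $H_2(x)=x_1^2-1$ and $H_4(x)=x_1^4-6x_1^2+3$. We first show that
$$B_m=(-1)^m\int(t-\phi)\,\phi\,t^\kappa H_{2m}>0,\qquad m=1,2.\tag{9}$$
Write $\phi_V$ for the $N(0,VI_p)$ density. Then $t=\mathbb E\phi_V$, where $V=(\nu-2)/\chi^2_\nu$ has mean 1. The weight $t^\kappa$ is a positive mixture of the functions $e^{-s|x|^2/2}$, $s\ge0$. With $A=1+(1+s)V$, a normal integral gives
$$(-1)^m\int\phi_V\,\phi\,e^{-s|x|^2/2}H_{2m}=(2m-1)!!\,(2\pi A)^{-p/2}\Big(\frac{s+A^{-1}}{1+s}\Big)^m.$$
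The right side is a positive combination of negative powers of $A$, so it is strictly convex in $V$. Jensen's inequality proves (9).

Write $I=I^{\rm TL2}_{\nu,\kappa}$, which is a continuous quadratic functional on $L^2$. The Fourier transform of $f_\mu^\circ$ is $e^{-|u|^2/2}\cos(z)e^{z^2/2}$, where $z=\mu u_1/\sqrt{1+\mu^2}$. Hence $f_\mu^\circ=\phi(1-\mu^4H_4/12)+O(\mu^6)$ in $L^2$, and
$$I(f_\mu^\circ)-I(\phi)=B_2\mu^4/6+O(\mu^6).$$
This is positive for small $\mu$.

Next let $f_{\mu,c}$ be obtained from $f_\mu$ by dividing the first coordinate by $\sqrt{1+\mu^2+c}$. In $L^2$ we have $f_{0,c}=\phi(1-cH_2/2)+O(c^2)$, so
$$I(f_{0,c})-I(\phi)=-B_1c+O(c^2).$$
Fix $c>0$ for which this is negative. By continuity, $I(f_{\mu,c})<I(\phi)$ for all small $\mu$.

For such a $\mu$ take $g=(1-\epsilon)f_\mu+\epsilon\phi(\cdot-\eta e_1)$ with $\eta=\sqrt{c/\epsilon}$. As $\epsilon\to0$, its mean tends to zero, its covariance tends to $\operatorname{diag}(1+\mu^2+c,1,\dots,1)$, and $g\to f_\mu$ in $L^2$. So $g^\circ\to f_{\mu,c}$ in $L^2$, and $I(g^\circ)<I(\phi)$ for every sufficiently small $\epsilon$. □

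**Proof of Theorem 4.** Suppose the conclusion fails along a sequence $\mu\to0$. Passing to a subsequence, we may assume that $|a_1|\to c\in[c_0,1]$. The density $g$ of $a^TX$ is a mixture of $f_{|a_1|\mu}$, with weight $1-\epsilon$, and the density of $\epsilon^{-1/\nu}W$, where
$$W=|a_1|T/\sqrt{\Lambda_0}+\epsilon^{1/\nu}a^TZ .$$
Since $t$ is bounded and continuous, Lemma 1 applies with $\lambda=\Lambda_0$ and $y=c^2/\Lambda_0$. Using (8) and $\epsilon^\gamma\sim\theta^\gamma\Delta_\mu$, we find
$$\Lambda(g)-\Lambda_0\ge\{\theta^\gamma G(c^2)-c^4-o(1)\}\Delta_\mu .$$
This is eventually positive, because $G(c^2)\ge c^2\ge c^4>0$. Projections with $a_1=0$ have dullness $\Lambda_0$, so we have a contradiction. □

### A.4 Proof of (5)

The second inequality is (7) with $x=2$, since $2f_{3/2}(2)\ge\phi(1/2)$.

For the first take $\epsilon=1/201$, $R=6.5$ and $h(x)=\frac32R^3x^{-4}$ on $|x|>R$, with $h=0$ elsewhere. Then $\int h^{1/2}=\sqrt{6R}$ and $\int x^2h=3R^2$. The mixture $g=(1-\epsilon)f_{3/2}+\epsilon h$ has variance $776.75/201<1.403^4$. By symmetry and the reverse Minkowski inequality on $(0,R)$,
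$$\int_{-R}^Rf_{3/2}^{1/2}\ge\sqrt2\,(8\pi)^{1/4}(A_+^2+A_-^2)^{1/2}>2.74,$$
where
$$A_\pm=\Phi\{(R\mp1.5)/\sqrt2\}-\Phi(\mp1.5/\sqrt2),\qquad A_+>0.855,\quad A_->0.144 .$$
Consequently
$$-I_3^{\rm TI}(g^\circ)>\frac{2.74\sqrt{200/201}+\sqrt{39/201}}{1.403}>2.26,$$
whereas $-I_3^{\rm TI}(\phi)=(8\pi)^{1/4}<2.24$. □

### A.5 Proof of Theorem 5

*Part (a).* If $g\in\mathcal N_\epsilon(f)$ then $g\ge(1-\epsilon)f$. So every event $E$ determined by $n$ observations satisfies
$$\mathbb P_f(E)\le(1-\epsilon)^{-n}\,\mathbb P_g(E).\tag{10}$$
Take $z'>z$ and $\epsilon=z'/n$. For large $n$, Theorem 1(c) supplies such a $g$ with $\Lambda(g)>\Lambda(f)+(z/n)^\gamma$. The event in (a) then has $\mathbb P_g$-probability at most $\delta$. Apply (10), let $n\to\infty$, and let $z'\downarrow z$.

*Part (b).* We use Theorem 4 of Maurer and Pontil (2009). If $Y_1,\dots,Y_N$ are independent and identically distributed in $[0,M]$, with sample mean $\bar Y$ and unbiased sample variance $s^2$, then with probability at least $1-\delta/2$,
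$$\mathbb EY_1\le Y^+:=\bar Y+\sqrt{\frac{2s^2\log(4/\delta)}N}+\frac{7M\log(4/\delta)}{3(N-1)}.\tag{11}$$

*Construction.* Since $\gamma<\alpha$, we can choose an integer $k$ with $\alpha k/(k+p)>\gamma$. Put
$$\tau=n^{-k/(k+p)},\qquad R=(\log n)^2,\qquad B=\{|x|\le R\}.$$
From the first $\lceil n/\log n\rceil$ observations form a kernel density estimate with bandwidth $n^{-1/(k+p)}$, using a bounded, compactly supported kernel of order $k$. Let $w$ be its positive part and put $u=w+\tau$.

Call the remaining observations $X_1,\dots,X_N$, and let $E$ be the event that they all lie in $B$. Compute $Y^+$ from $Y_i=u(X_i)^{\alpha-1}$, with $M=\tau^{\alpha-1}$. Let $\hat\Sigma$ be the unbiased sample covariance of the $X_i$, and put
$$\hat S=\alpha Y^++(1-\alpha)\int_Bu^\alpha,\qquad\Sigma^-=\hat\Sigma-\frac{4R^2}{\sqrt{N\delta}}\,I_p .$$
If $N\ge2$, $E$ occurs and $\Sigma^-$ is positive definite, set
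$$U_n=\Big\{\frac{\hat S}{K(\det\Sigma^-)^{b/p}}\Big\}^{1/(1-b)}+\Big\{\frac{\log(1/\delta)}N\Big\}^\gamma.\tag{12}$$
In all other cases, including $n=1$, set $U_n=1$.

*Honesty.* Let $g\in\mathcal D$ put mass $\rho$ outside $B$. The bound can fail only on $E$. If $\rho=1$ or $\rho>N^{-1}\log(1/\delta)$, then $\mathbb P_g(E)\le\delta$ and we are done.

Otherwise let $g_B$ be $g$ conditioned on $B$. By Theorem 1(a),
$$\Lambda(g)\le\Lambda(g_B)+\{N^{-1}\log(1/\delta)\}^\gamma .$$
Given $u$ and $E$, the $X_i$ are independent with density $g_B$. Concavity gives $g_B^\alpha\le\alpha g_Bu^{\alpha-1}+(1-\alpha)u^\alpha$ on $B$. So (11) shows that $\int g_B^\alpha\le\hat S$ with conditional probability at least $1-\delta/2$.

The matrix $\hat\Sigma$ is a U-statistic whose kernel $(x-y)(x-y)^T/2$ has Frobenius norm at most $2R^2$. The variance of a U-statistic of order two is at most $2/N$ times that of its kernel (Hoeffding, 1948). Hence
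$$\mathbb E\|\hat\Sigma-\Sigma_{g_B}\|_F^2\le8R^4/N.\tag{13}$$
By Markov's inequality, $\Sigma_{g_B}-\Sigma^-$ is positive semidefinite with conditional probability at least $1-\delta/2$. When both bounds hold, either $U_n=1$ or, by (2), the first term of (12) is at least $\Lambda(g_B)$. Thus $U_n$ is honest.

*Accuracy.* Let $f$ be regular, and let $\tilde O_P$ denote order in probability up to powers of $\log n$. By the exponential moment and (6), the quantities $\mathbb P_f(E^c)$, $\int|f_B-f|$, $\int f_B^\alpha-\int f^\alpha$ and $\Sigma_{f_B}-\Sigma_f$ all vanish faster than any power of $n$. We may therefore condition on $E$.

The kernel estimate has bias $O(\tau)$. On $B$ its variance is $O\{f(x)\tau\log n\}$, because the bound on $\nabla\log f$ keeps $f$ within a constant factor of $f(x)$ across the kernel window. Use
$$(\sqrt f-\sqrt w)^2\le\min\{|f-w|,\ (f-w)^2/f\},$$
taking the first term where $f<\tau$ and the second elsewhere. The expectation of the left side is then $O(\tau\log n)$, uniformly on $B$. Since $|\sqrt u-\sqrt w|\le\sqrt\tau$, it follows that
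$$H:=\int_B(\sqrt{f_B}-\sqrt u)^2=\tilde O_P(\tau).$$

For $z\ge0$ we have $0\le\alpha z+1-\alpha-z^\alpha\le C(\sqrt z-1)^2$. Taking $z=f_B/u$ gives
$$0\le\alpha\,\mathbb E(Y_1\mid u)+(1-\alpha)\int_Bu^\alpha-\int f_B^\alpha\le C\tau^{\alpha-1}H=\tilde O_P(\tau^\alpha).$$
Moreover $u^{2\alpha-1}\le\tau^{2\alpha-1}+1+u$ and $\int_Bu\le2+2H$, so
$$\mathbb E(Y_1^2\mid u)\le2\int_Bu^{2\alpha-1}+2\tau^{2\alpha-2}H=\tilde O_P(1+\tau^{2\alpha-1}).$$
As $\tau\ge1/n$, the sampling error of $\bar Y$ and both correction terms in (11) are $\tilde O_P(n^{-1/2}+\tau^\alpha)$. By (13), $\Sigma^-=\Sigma_f+\tilde O_P(n^{-1/2})$.

The first term of (12) is therefore $\Lambda(f)+\tilde O_P(n^{-1/2}+\tau^\alpha)$. This error is $o_P(n^{-\gamma})$, by the choice of $k$ and because $\gamma<1/2$ when $\nu<4$. Since $N/n\to1$, the result follows. □
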